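# Universally Optimal Online LQR via Intrinsic Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** An intrinsic reward makes a learning controller explore by lowering its cost where the model is uncertain. Bartos et al. proved that such a reward yields $\tilde{\mathcal O}(\sqrt T)$ regret for the online linear quadratic regulator (LQR). We show that $\sqrt T$ can be replaced by any pseudo-regret bound that is achievable with bounded state and input power. Our algorithm receives a target bound, which may depend on time and on the true system, and uses it as the weight of the reward. If some bounded-power learner meets the target with sufficiently high confidence, then the algorithm meets it up to a squared logarithm. This holds for every compact model class near a nominal system, and the dynamics and costs may vary in time according to a known schedule. For convex classes, an explicit criterion on pairs of models characterizes the achievable worst-case regret curves up to logarithms. It recovers the $\sqrt T$ theorem and gives the optimal regret for every slowly varying profile of noise levels, monotone or not. The algorithm injects no noise and solves no semidefinite program.

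## I. Introduction

A reinforcement learning agent that controls a physical system pays for each experiment it runs. How much it should pay, and when, depends on its prior knowledge and on how the price of information changes during operation.

The online LQR is the usual benchmark for these questions. For a fully unknown time-invariant system, the optimal regret has order $\sqrt T$ [2], [5]. Bartos et al. [1] reach this rate with IR-LQR, which subtracts an uncertainty bonus from the stage cost. They choose the weight of the bonus to make the modified cost optimistic, which requires a weight of order $\sqrt t$. However, structural knowledge, changing objectives, and quiet periods can all permit much smaller regret.

We treat the weight as a regret budget. Given a target bound $f_t(\theta)$, the synthesis problem is, informally,

$$
K_t=\arg\min_K\ \big\{\text{LQR cost of }K-g_t\cdot\text{information gained by }K\big\},\qquad g_t\approx\min_{\theta\text{ plausible}}f_t(\theta).
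$$

Up to logarithmic factors, this rule gathers as much information as any bounded-power learner that respects the target. It does so in every parameter direction and at every time.

### A. Related Work

*a) Exploration Strategies.* Uncertainty bonuses are widely used [12]. Regret guarantees for nonlinear dynamics rest on optimism and a planning oracle [13], [14]. In place of optimism, we use a sequential form of the Kiefer–Wolfowitz principle [15], by which a log-determinant optimal design dominates every other design up to a dimension factor.

Our pairwise criterion is in the spirit of the modulus of continuity of Donoho and Liu [16] and the decision-estimation coefficient [17]. Prescribing instance-dependent regret targets follows Lattimore [18]. Choosing the most favorable plausible model resembles Lepski's method [19], and the change of measure goes back to Lai and Robbins [20].

*b) Learning the LQR.* The closest work is [1]. We take from it the form of the bonus and the assumption of an accurate nominal model. Earlier optimistic methods appear in [2]–[4]. Certainty equivalence with dithering has optimal dimension dependence [5] and attains $\sqrt T$ without logarithms, in probability [6]. Lower bounds are given in [5], [7].

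Suitable structure permits polylogarithmic regret [8], [9]. Liu separates the logarithmic and square-root local minimax regimes [10], and obtains matching rates on fixed parameter sets under partial observation [11]. These results determine growth rates for time-invariant problems. Ours compare one exploration rule with all bounded-power learners, at finite times, on problems that need not be time invariant.

*c) Dual and Adaptive Control.* Optimal feedback can hide parameter directions that matter for control [21]. The scheduling of probing signals is studied through an experiment-design surrogate in [22], and for a scalar model with probe-variance caps in [23]. Time-varying noise levels have been exploited in linear bandits [24], [25]. Unknown parameter drift [26] is a different problem from the known schedules considered here.

### B. Contribution

We strengthen the main theorem of [1] as follows.

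1. Any instance-dependent regret bound that a bounded-power learner meets with sufficiently high confidence is met by an intrinsic-reward controller, up to logarithms (Theorem IV.1).
2. On convex classes, an explicit criterion is necessary and sufficient, up to logarithms, for a worst-case regret curve to be achievable. For time-invariant problems, the resulting minimax optimality holds against all learners, with no power limit (Theorem IV.2).
3. The $\tilde{\mathcal O}(\sqrt T)$ bound of [1] follows as a special case, without its semidefinite fallback or minimum epoch length (Corollary V.1). For varying noise levels, the optimal regret can have any exponent in $(0,1/2)$ even when the average noise power is of constant order (Corollary V.2).

For a fully unknown time-invariant system, the order $\sqrt T$ cannot be improved. We do not improve the logarithmic or dimension factors of [5], [6] in that case.

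**Outline:** Section II states the problem and Section III describes the algorithm. Section IV contains the main theorems, Section V works out examples, and Section VI concludes. All proofs are in the Appendix.

**Notation:** We write $[x;u]$ for vertical stacking, and $\|E\|_H^2=\operatorname{tr}(E^\top HE)$ for a vector or matrix $E$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. Positive constants $C,c$ may change from line to line. Unless stated otherwise, they depend only on the dimensions and on the constants in Assumption II.1.

## II. Problem Formulation

Consider

$$
x_{t+1}=\Theta_t(\theta_\star)z_t+w_t,\qquad z_t=[x_t;u_t]\in\mathbb R^{d_x+d_u},\tag{1}
$$

where $z_0=0$ and the $w_t\sim\mathcal N(0,I)$ are independent. The learner acts from time $t=1$. The maps $\Theta_t(\theta)=[A_t(\theta)\ B_t(\theta)]$ are known and affine in $\theta\in\mathbb R^p$. Known nonsingular noise covariances reduce to (1) by a change of coordinates.

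The unknown $\theta_\star$ belongs to a known compact set $\mathcal C$. This set contains a nominal parameter $\theta_0$ and lies within distance $1/\lambda\le1/2$ of it. The stage costs are $\ell_t(z)=z^\top\operatorname{diag}(Q_t,R_t)z$, with known $Q_t,R_t\succ0$. In the setting of [1], nothing depends on $t$, $\theta$ lists the entries of $[A\ B]$, and $\mathcal C$ is the whole ball.

For each $\theta$, fix a solution $P_t^\theta\succeq0$ of the Riccati recursion. With $H_t^\theta=R_t+B_t(\theta)^\top P_{t+1}^\theta B_t(\theta)$ and the optimal gain $K_t^\theta$, the recursion reads

$$
\ell_t(z)+\|\Theta_t(\theta)z\|_{P_{t+1}^\theta}^2=\|x\|_{P_t^\theta}^2+\|u-K_t^\theta x\|_{H_t^\theta}^2.\tag{2}
$$

For time-invariant problems we take the stabilizing stationary solution. A superscript $\star$ stands for $\theta_\star$, and $H_t:=H_t^{\theta_0}$.

The *regret* is $\mathcal R_T:=\sum_{t=1}^T(\ell_t(z_t)-\operatorname{tr}P_t^\star)$, which is the definition of [1] up to a shift of the time index. The *pseudo-regret* is $\mathcal D_T:=\mathcal D_T(\theta_\star)$, where

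$$
\mathcal D_T(\theta):=\sum_{t=1}^T\|u_t-K_t^\theta x_t\|_{H_t^\theta}^2.\tag{3}
$$

Summing (2) gives

$$
\mathcal R_T=\mathcal D_T+\mathcal M_T-\|\Theta_T(\theta_\star)z_T\|_{P_{T+1}^\star}^2,\tag{4}
$$

with the martingale

$$
\mathcal M_T=\sum_{t=0}^{T-1}\Big(2w_t^\top P_{t+1}^\star\Theta_t(\theta_\star)z_t+\|w_t\|_{P_{t+1}^\star}^2-\operatorname{tr}P_{t+1}^\star\Big).
$$

In the setting of [1], $\mathcal M_T$ has order $\sqrt T$ even for the optimal controller. We therefore state faster rates for $\mathcal D_T$.

The next assumption is the time-varying version of the accurate prior in [1].

**Assumption II.1.** There are $\bar c\ge1$ and $\rho,\epsilon\in(0,1)$ such that, for all $t\ge s\ge1$ and $\theta,\theta'\in\mathcal C$:

(a) The linear part of $\Theta_t$ has Euclidean-to-Frobenius norm at most $\bar c$. Moreover, $\|K_t^\theta\|_F\le\bar c$ and $H_t^\theta\preceq\bar cH_t^{\theta'}$.

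(b) If each $K_j$ is within Frobenius distance $\epsilon$ of the set $\{K_j^{\vartheta}:\vartheta\in\mathcal C\}$, then the matrices $M_j=\Theta_j(\theta)[I;K_j]$ satisfy $\|M_{t-1}\cdots M_s\|_2\le\bar c\rho^{t-s}$.

**Lemma II.1.** Let $P_t^\theta$ be the optimal infinite-horizon cost matrix of the noiseless system started at time $t$. Suppose that $\Theta_t(\theta_0)$, the linear part of $\Theta_t$, $Q_t^{\pm1}$, $R_t^{\pm1}$, and $P_t^{\theta_0}$ are bounded uniformly in $t$. Then Assumption II.1 holds for all $\lambda\ge\lambda_\star$, and

$$
\|K_t^{\theta'}-K_t^\theta\|_F\le C\sum_{k\ge0}\rho^k\|\Theta_{t+k}(\theta')-\Theta_{t+k}(\theta)\|_F.\tag{5}
$$

Here $\lambda_\star$ and all other constants depend only on these bounds and on the dimensions.

A *learner* chooses $u_t$ as a function of $x_1,\dots,x_t$ and an independent random seed. It may know the entire problem description and have unlimited computing resources. It has *power $\kappa$* if $\mathbb E_\theta\|z_t\|^2\le\kappa$ for all $t$ and all $\theta\in\mathcal C$. Thus bounded power means that the closed loop is bounded in mean square. Necessarily $\kappa\ge1$.

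All statements below also apply when time is restricted to a finite horizon.

## III. Proposed Method

The learner maintains a confidence set, selects a model from it, and synthesizes a gain for that model with a subtracted bonus.

### A. Parameter Estimation

Define $\Phi_t(z)\in\mathbb R^{d_x\times p}$ by $\Phi_t(z)(\theta'-\theta)=(\Theta_t(\theta')-\Theta_t(\theta))z$. The information matrix and the least squares estimate are

$$
V_t=I+\sum_{s<t}\Phi_s(z_s)^\top\Phi_s(z_s),\qquad
\bar\theta_t=\theta_0+V_t^{-1}\sum_{s<t}\Phi_s(z_s)^\top\big(x_{s+1}-\Theta_s(\theta_0)z_s\big).\tag{6}
$$

**Lemma III.1** ([27, Thm. 2], applied to one noise coordinate at a time). With probability at least $1-\delta/3$, the parameter $\theta=\theta_\star$ satisfies, for all $t$,

$$
\|\theta-\bar\theta_t\|_{V_t}\le\beta_t:=1+\sqrt{\log\det V_t+2\log(3/\delta)}.\tag{7}
$$

We start with $\mathcal C_1=\mathcal C$ and $\tau=1$. When $\det V_t>2\det V_\tau$, we set $\tau=t$ and intersect the current set with the ellipsoid (7), unless the intersection is empty. The resulting sets $\mathcal C_t$ are nested. We write $\tau(t)$ for the last update time up to $t$.

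### B. Controller Synthesis

Given a model $\hat\theta_t\in\mathcal C_t$ and a weight $g_t>0$, define the bonus $\mathcal V_t$ by

$$
\mathcal V_t=g_tU_t,\qquad z^\top U_tz=\operatorname{tr}\big(\Phi_t(z)V_{\tau(t)}^{-1}\Phi_t(z)^\top\big).\tag{8}
$$

In the setting of [1], $U_t$ is $d_x$ times the inverse regularized Gram matrix of the regressors, so (8) has the form of the IR-LQR bonus.

Let hats denote quantities computed from $\hat\theta_t$, and put $\iota_t(K):=\|[I;K]\|_{U_t}^2$. Subtracting the bonus from the current stage cost and using (2) gives

$$
\begin{aligned}
\tilde J_t(K)&:=\operatorname{tr}\Big([I;K]^\top\big(\operatorname{diag}(Q_t,R_t)-\mathcal V_t+\hat\Theta_t^\top\hat P_{t+1}\hat\Theta_t\big)[I;K]\Big)\\
&=\operatorname{tr}\hat P_t+\|K-\hat K_t\|_{\hat H_t}^2-g_t\iota_t(K).
\end{aligned}\tag{9}
$$

This objective may be unbounded below, so we minimize it over a ball:

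$$
K_t\in\arg\min\big\{\tilde J_t(K):\|K-\hat K_t\|_F\le\epsilon\big\}.\tag{10}
$$

Problem (10) is a trust-region subproblem. It requires one $d_u\times d_u$ eigendecomposition and the solution of one scalar equation [28].

Write $\iota_t:=\iota_t(K_t)$, and let $U_t^{uu}$ be the input block of $U_t$.

**Lemma III.2.** The gain (10) satisfies

$$
\|K_t-\hat K_t\|_{H_t}^2+g_t\iota_t(\hat K_t)\le Cg_t\iota_t,\tag{11}
$$

$$
U_t^{uu}\preceq C(\iota_tI+H_t/g_t).\tag{12}
$$

In a time-invariant problem, the same inequalities hold for the stationary LQR gain of $\hat\theta_t$ with cost $\operatorname{diag}(Q,R)-\mathcal V_t$, provided that this cost is positive definite and the gain lies in the ball in (10).

Consequently, one may keep the primary controller of [1] and use (10) only as a fallback. The following result takes the place of optimism in the analysis.

**Theorem III.1.** Suppose that $\theta_\star$ satisfies (7) at all times. For $s\le t$, let $\Delta_s=[\Delta_s^A\ \Delta_s^B]=\Theta_s(\hat\theta_t)-\Theta_s(\theta_\star)$. Then

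$$
\|\Delta_s[I;\hat K_s]\|_F^2\le C\beta_s^2\iota_s,\qquad
(\Delta_s^B)^\top\Delta_s^B\preceq C\beta_s^2(\iota_sI+H_s/g_s).\tag{13}
$$

The sum of the $\iota_s$ is logarithmic. Thus (13) limits how well any affordable past experiment could have separated the current model from the truth.

### C. Algorithm and Discussion

A *target* is a positive function $f_t(\theta)$ that is nondecreasing in $t$ and, for each $t$, bounded and lower semicontinuous on $\mathcal C$.

> **Algorithm 1: Budgeted IR-LQR** (inputs: target $f$, confidence parameter $\delta\in(0,1)$)
>
> For $t=1,2,\dots$:
> 1. Observe $x_t$, and update $V_t$, $\tau$, and $\mathcal C_t$ as in Section III-A.
> 2. Let $g_t$ be $\min_{\theta\in\mathcal C_t}f_t(\theta)$, rounded up to an integer power of two.
> 3. If $t=1$, or if $\tau$ or $g_t$ has changed, start a new epoch and choose $\hat\theta_t\in\mathcal C_t$ to maximize $\sup\{n:f_n(\theta)\le g_t\}$. Otherwise keep the previous model.
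> 4. Compute $K_t$ from (10) and apply $u_t=K_tx_t$.

The maximizer in step 3 exists because the sublevel sets are compact and nested. Ties are broken measurably. Since the selected model stays within the budget longest,

$$
f_t(\hat\theta_t)\le g_t,\qquad\text{and}\qquad g_t\le2f_t(\theta_\star)\ \text{ if }\theta_\star\in\mathcal C_t.\tag{14}
$$

If the target does not depend on $\theta$, step 3 accepts any point of $\mathcal C_t$. For convex $\mathcal C$, finding one is a convex feasibility problem. For general targets and classes, steps 2 and 3 may be computationally hard.

By Assumption II.1(b), Algorithm 1 has power at most a constant $\kappa_0$, whatever the target. In a time-invariant problem, its gain changes only between epochs.

## IV. Regret Analysis

Assumption II.1 is in force from now on. For a target $f$, define

$$
L_t:=\log\left(\frac{et}{\delta}\cdot\frac{\sup_\theta f_t(\theta)}{\min_\theta f_1(\theta)}\right).\tag{15}
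$$

**Theorem IV.1.** There is a constant $C_0$ with the following property. Suppose that some learner of power $\kappa$ satisfies

$$
\mathbb P_\theta[\mathcal D_t(\theta)>f_t(\theta)]\le\exp(-C_0\kappa L_t^3)\qquad\text{for all }t\text{ and }\theta\in\mathcal C.\tag{16}
$$

Then, for every $\theta_\star\in\mathcal C$, with probability at least $1-\delta$, Algorithm 1 with target $f$ satisfies

$$
\mathcal D_T\le CL_T^2f_T(\theta_\star)\qquad\text{for all }T.
$$

*Proof.* See Appendix D.

Algorithm 1 needs to know neither the competing learner nor $\kappa$.

For bounds of the usual form, the higher confidence in (16) costs only logarithms. Fix $T$ and a target $\phi$, and compute $L_T$ from $\phi$. Suppose that, for each $\delta'$, some learner of power $\kappa$ guarantees $\mathcal D_t\le\phi_t(\theta_\star)\log^a(eT/\delta')$ for all $t\le T$ with probability $1-\delta'$, for every $\theta_\star\in\mathcal C$. Take $\delta'=\exp(-C_0\kappa L_T^3)$ and $f=\phi\log^a(eT/\delta')$. Rescaling a target does not change (15), so Algorithm 1 guarantees

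$$
\mathcal D_t\le C^{a+1}\kappa^aL_T^{3a+2}\phi_t(\theta_\star),\qquad t\le T.
$$

We next determine which worst-case bounds are achievable. A *curve* is a target that does not depend on $\theta$. For two models, write $[\Delta_s^A\ \Delta_s^B]=\Theta_s(\theta')-\Theta_s(\theta)$ and define

$$
\begin{aligned}
\mathsf G_t(\theta,\theta')&=\sum_{s=1}^t\|K_s^{\theta'}-K_s^\theta\|_{H_s}^2,\\
\mathsf F_t(\theta,\theta')&=\sum_{s=1}^t\|\Delta_s^A+\Delta_s^BK_s^\theta\|_F^2,\\
\mathsf B_t^f(\theta,\theta')&=\max_{(S_s)}\ \sum_{s=1}^t\operatorname{tr}\big(\Delta_s^BS_s(\Delta_s^B)^\top\big).
\end{aligned}\tag{17}
$$

The maximum runs over *$f$-affordable* sequences, meaning $S_s\succeq0$, $\operatorname{tr}S_s\le1$, and $\sum_{s\le n}\operatorname{tr}(H_sS_s)\le f_n$ for all $n\le t$.

Here $\mathsf G$ is the cost of confusing the two models, $\mathsf F$ is the information that optimal control supplies for free, and $\mathsf B$ is the information that the budget can buy. Put $\mathsf I_t^f=\mathsf F_t+\mathsf B_t^f$. We call the curve $f$ *feasible* if

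$$
\mathsf I_t^f(\theta,\theta')\le1\quad\Longrightarrow\quad\mathsf G_t(\theta,\theta')\le f_t\qquad\text{for all }t\text{ and }\theta,\theta'\in\mathcal C.\tag{18}
$$

Any curve above a feasible curve is feasible.

**Theorem IV.2.** Let $\mathcal C$ be convex and let $f$ be a curve.

(a) Suppose that $f$ is feasible and that $\gamma$ exceeds a constant $\gamma_\star$. With probability at least $1-\delta$, Algorithm 1 with target $\gamma L_t^3f_t$ satisfies $\mathcal D_T\le C\gamma L_T^5f_T$ for all $T$.

(b) If some learner of power $\kappa$ has $\sup_{\theta\in\mathcal C}\mathbb E_\theta\mathcal D_t(\theta)\le f_t$ for all $t$, then $C\kappa f$ is feasible.

(c) If the problem is time invariant and $f_t/t$ is nonincreasing, then (b) holds for learners of arbitrary power, with $C\kappa$ replaced by a constant. This constant also depends on $\sup_\theta\|B(\theta)\|_2$ and on the extreme eigenvalues of $H_1$.

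*Proof.* See Appendix E.

The failure event in (a) contributes at most $C\sqrt\delta\sum_{t\le T}\|H_t\|_2$ to $\mathbb E\mathcal D_T$ (Appendix C). On a fixed horizon, the infimum of the feasible constant curves therefore equals the minimax expected pseudo-regret for any fixed power $\kappa\ge\kappa_0$, up to logarithmic factors. Table I compares the guarantees.

**Table I. Guarantees for online LQR.**

| Method | Synthesis | Noise injection | Guarantee, up to logarithms |
|---|---|---|---|
| Dithering [5], [6] | LQR | yes | $\sqrt T$ |
| OSLO [3] | semidefinite program | no | $\sqrt T$ |
| LagLQ [4] | iterative search | no | $\sqrt T$ |
| IR-LQR [1] | LQR, semidefinite fallback | no | $\sqrt T$ |
| Algorithm 1 | LQR, trust-region step | no | any target satisfying (16), or (18) for convex $\mathcal C$ |

## V. Examples

The examples are analytical. Their constants may also depend on the bounds in Lemma II.1.

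**Corollary V.1.** Under the hypotheses of Lemma II.1, let $\lambda\ge\lambda_\star$ and let $\mathcal C$ be convex. Then $f_t=C\min\{\sqrt t,\,t/\lambda^2\}$ is feasible. With the target of Theorem IV.2(a), for each $T$ and with probability at least $1-2\delta$,

$$
\mathcal D_T=\tilde{\mathcal O}\big(\min\{\sqrt T,\,T/\lambda^2\}\big),\qquad\mathcal R_T=\tilde{\mathcal O}(\sqrt T).
$$

This recovers the guarantee of [1, Thm. IV.1] and extends it to time-varying problems. The algorithm does not use $T$, and $\lambda_\star$ depends on neither $T$ nor $\delta$.

Changing costs can lower the rate. In the setting of Corollary V.1, suppose that the plant is time invariant and that, for some $b\in(1/2,1]$,

$$
\sum_{s\le t}[I;K_s^\theta][I;K_s^\theta]^\top\succeq ct^bI\qquad\text{for all }\theta\in\mathcal C\text{ and all large }t.
$$

Then $\mathsf F_t\ge ct^b\|\Delta\|_F^2$, while (5) gives $\mathsf G_t\le Ct\|\Delta\|_F^2$. Hence a multiple of $t^{1-b}$ is feasible.

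Now take the plant and the ball of [1], with a fixed $\lambda\ge\lambda_\star$. Let the noise entering $x_t$ have a known covariance $\sigma_t^2I$. We assume that the levels are positive and vary more slowly than the closed loop decays:

$$
\sigma_s\le c_\sigma\rho^{-|t-s|/2}\sigma_t\qquad\text{for all }s,t.
$$

Dividing $z_t$ by $\sigma_t$ gives the form (1). In the original coordinates, power $\kappa$ means $\mathbb E\|z_t\|^2\le\kappa\sigma_t^2$. Define

$$
\Psi_T:=\max_{t\le T}\ \min_{\mathcal S\subseteq\{1,\dots,t\}}\left[\sum_{s\in\mathcal S}\sigma_s^2+\frac1{1+|\mathcal S|}\sum_{s=1}^t\sigma_s^2\right].\tag{19}
$$

**Corollary V.2.** For every such profile, every learner of power $\kappa$ has $\sup_\theta\mathbb E_\theta\mathcal D_T\ge c\Psi_T/\kappa$. With a suitable target and $\delta=(2T)^{-2}$, Algorithm 1 has $\sup_\theta\mathbb E_\theta\mathcal D_T\le C\log^5(eT)\,\Psi_T$. The constants may also depend on the nominal problem, $\lambda$, and $c_\sigma$.

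In particular, for each $a>0$, the profile $\sigma_t^2=(|\sin(\pi\log_2t)|+t^{-1/2})^a$ has $\Psi_T\asymp T^{1/(a+2)}$.

In this example both $\sum_{t\le T}\sigma_t^2$ and $\sum_{t\le T}\sigma_t^4$ have order $T$. A bound by the square root of either sum would give only $\sqrt T$. The smaller rate comes from exploring during the quiet periods.

## VI. Conclusion

When the weight of an intrinsic reward is set to a regret budget, one exploration rule matches every bounded-power learner up to logarithms, in the sense of Theorems IV.1 and IV.2. The $\sqrt T$ guarantee of IR-LQR is one instance of this fact.

The results require an accurate nominal model, a known schedule, and a supplied target. For time-varying problems, we make no optimality claim against learners of unbounded power. Removing the logarithmic losses remains open.

## References

[1] M. Bartos, B. D. Lee, L. Treven, A. Krause, F. Dörfler, and M. N. Zeilinger, "Optimistic online LQR via intrinsic rewards," arXiv:2603.28938, 2026.

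[2] Y. Abbasi-Yadkori and C. Szepesvári, "Regret bounds for the adaptive control of linear quadratic systems," COLT, 2011.

[3] A. Cohen, T. Koren, and Y. Mansour, "Learning linear-quadratic regulators efficiently with only $\sqrt T$ regret," ICML, 2019.

[4] M. Abeille and A. Lazaric, "Efficient optimistic exploration in linear-quadratic regulators via Lagrangian relaxation," ICML, 2020.

[5] M. Simchowitz and D. Foster, "Naive exploration is optimal for online LQR," ICML, 2020.

[6] F. Wang and L. Janson, "Rate-matching the regret lower-bound in the linear quadratic regulator with unknown dynamics," arXiv:2202.05799, 2022.

[7] I. Ziemann and H. Sandberg, "Regret lower bounds for learning linear quadratic Gaussian systems," arXiv:2201.01680, 2022.

[8] A. Cassel, A. Cohen, and T. Koren, "Logarithmic regret for learning linear quadratic regulators efficiently," ICML, 2020.

[9] L. Vignola, M. Zeilinger, and B. D. Lee, "Polylogarithmic regret via certainty equivalence in degenerate LQR," arXiv:2611.21927, 2026.

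[10] Z. Liu, "Controller identifiability: The boundary between logarithmic and square-root local minimax regret in structured adaptive LQR," arXiv:2609.37063, 2026.

[11] Z. Liu, "Minimax regret rates for adaptive LQG control on fixed parameter sets," arXiv:2611.01739, 2026.

[12] M. Bellemare et al., "Unifying count-based exploration and intrinsic motivation," NeurIPS, 2016.

[13] B. Sukhija et al., "Optimism via intrinsic rewards: Scalable and principled exploration for model-based reinforcement learning," 7th Robot Learning Workshop, 2025.

[14] S. Kakade, A. Krishnamurthy, K. Lowrey, M. Ohnishi, and W. Sun, "Information theoretic regret bounds for online nonlinear control," NeurIPS, 2020.

[15] J. Kiefer and J. Wolfowitz, "The equivalence of two extremum problems," *Canad. J. Math.*, vol. 12, 1960.

[16] D. L. Donoho and R. C. Liu, "Geometrizing rates of convergence, II," *Ann. Statist.*, vol. 19, 1991.

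[17] D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin, "The statistical complexity of interactive decision making," arXiv:2112.13487, 2021.

[18] T. Lattimore, "The Pareto regret frontier for bandits," NeurIPS, 2015.

[19] O. V. Lepski, "On a problem of adaptive estimation in Gaussian white noise," *Theory Probab. Appl.*, vol. 35, 1990.

[20] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Adv. Appl. Math.*, vol. 6, 1985.

[21] J. W. Polderman, "On the necessity of identifying the true parameter in adaptive LQ control," *Systems Control Lett.*, vol. 8, 1986.

[22] K. Colin, H. Hjalmarsson, and X. Bombois, "Optimal exploration strategies for finite horizon regret minimization in some adaptive control problems," arXiv:2211.07949, 2022.

[23] I. Gradina, "Information–exploration duality under identification: Sharp regret constants, probe-variance caps, and the alignment price of confounding," arXiv:2612.11287, 2026.

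[24] H. Zhao, J. He, D. Zhou, T. Zhang, and Q. Gu, "Variance-dependent regret bounds for linear bandits and reinforcement learning: Adaptivity and computational efficiency," arXiv:2302.10371, 2023.

[25] H. Zhao et al., "Breaking the total variance barrier: Sharp sample complexity for linear heteroscedastic bandits with fixed action set," arXiv:2607.23679, 2026.

[26] Y. Luo, V. Gupta, and M. Kolar, "Dynamic regret minimization for control of non-stationary linear dynamical systems," *Proc. ACM Meas. Anal. Comput. Syst.*, vol. 6, 2022.

[27] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," NeurIPS, 2011.

[28] J. J. Moré and D. C. Sorensen, "Computing a trust region step," *SIAM J. Sci. Stat. Comput.*, vol. 4, 1983.

## Appendix

We use two elementary facts.

**(F1)** If $x\sim\mathcal N(m,I)$ and $E$ is a fixed matrix, then $\mathbb P[\|Ex\|^2\ge\|E\|_F^2/2]\ge1/12$.

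Indeed, $Z=\|Ex\|^2$ satisfies $\mathbb EZ\ge\|E\|_F^2$ and $\mathbb EZ^2\le3(\mathbb EZ)^2$, so this is the Paley–Zygmund inequality.

**(F2)** Let $h_n>0$ be nondecreasing, and let $a_s\ge0$ satisfy $\sum_{s\le n}a_s\le h_n$ for all $n\le t$. For positive nonincreasing $\varphi$, summation by parts with $h_0=0$ gives

$$
\sum_{s\le t}a_s\varphi(h_s)\le\sum_{s\le t}(h_s-h_{s-1})\varphi(h_s)\le h_1\varphi(h_1)+\int_{h_1}^{h_t}\varphi(h)\,dh.
$$

### A. Proof of Lemma II.1

Let $\bar P=\sup_t\|P_t^{\theta_0}\|_2$. Call $\theta$ *good* if $\|\theta-\theta_0\|\le1$ and $\sup_t\|P_t^\theta\|_2\le\bar P+1$. For good $\theta$, the gains $K_t^\theta$ and the matrices $M_t^\theta=\Theta_t(\theta)[I;K_t^\theta]$ are uniformly bounded. By (2),

$$
(M_t^\theta)^\top P_{t+1}^\theta M_t^\theta\preceq P_t^\theta-Q_t.
$$

Both $Q_t$ and $P_t^\theta$ are uniformly bounded above and below. Hence there are $r>0$ and $\rho<1$, independent of $t$ and $\theta$, such that $M^\top P_{t+1}^\theta M\preceq\rho^2P_t^\theta$ whenever $\|M-M_t^\theta\|_2\le r$. A product of $n$ consecutive such matrices has norm at most $C\rho^n$.

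Apply the gains $K_t^\theta$ to a model $\theta'$ close enough that the closed-loop matrices move by at most $r$, and put $\Delta_t=\Theta_t(\theta')-\Theta_t(\theta)$. By telescoping, the $n$-step transition matrix from time $t$ changes by at most $C\rho^n\sum_{k<n}\|\Delta_{t+k}\|_F$. Summing the stage costs gives

$$
P_t^{\theta'}\preceq P_t^\theta+C\sum_{k\ge0}\rho^k\|\Delta_{t+k}\|_F\,I.
$$

Taking $\theta=\theta_0$ shows that all parameters in a small ball are good. Inside a small enough ball we may exchange $\theta$ and $\theta'$, so the same sum bounds $\|P_t^{\theta'}-P_t^\theta\|_2$.

The formula $K_t^\theta=-(H_t^\theta)^{-1}B_t(\theta)^\top P_{t+1}^\theta A_t(\theta)$, with $R_t\preceq H_t^\theta\preceq CI$, now yields (5) and part (a) of the assumption. If the ball and $\epsilon$ are small enough, every $M_j$ in part (b) lies within $r$ of $M_j^{\theta_0}$. This proves part (b). ∎

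### B. Proofs of Lemma III.2 and Theorem III.1

Comparing $K_t$ with $\hat K_t$ in (9) gives

$$
\|K_t-\hat K_t\|_{\hat H_t}^2+g_t\iota_t(\hat K_t)\le g_t\iota_t.
$$

Next take unit vectors $v\in\mathbb R^{d_u}$ and $q\in\mathbb R^{d_x}$, and compare $K_t$ with the two gains $\hat K_t\pm\epsilon vq^\top$. Averaging over the sign cancels the linear terms and gives

$$
-g_t\iota_t\le\epsilon^2v^\top\hat H_tv-g_t\iota_t(\hat K_t)-g_t\epsilon^2v^\top U_t^{uu}v.
$$

Thus $U_t^{uu}\preceq\epsilon^{-2}\iota_tI+\hat H_t/g_t$. Since $\hat H_t$ and $H_t$ are comparable, (11) and (12) follow.

For the stationary variant, let $\Sigma^K$ be the stationary state covariance of the model $\hat\theta_t$ under $K$. For gains in the ball, $I\preceq\Sigma^K\preceq CI$. By (2), the modified average cost is

$$
\operatorname{tr}\hat P+\operatorname{tr}\Big(\big[(K-\hat K)^\top\hat H(K-\hat K)-[I;K]^\top\mathcal V_t[I;K]\big]\Sigma^K\Big).
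$$

Comparing its minimizer with $\hat K$ gives (11). Positive definiteness of the modified cost gives $g_tU_t^{uu}\preceq R\preceq H_t$, which implies (12). This proves the lemma.

For the theorem, nestedness places both $\hat\theta_t$ and $\theta_\star$ in $\mathcal C_s$. Therefore $\|\hat\theta_t-\theta_\star\|_{V_{\tau(s)}}\le2\beta_s$. By the Cauchy–Schwarz inequality and (8), $\Delta_s^\top\Delta_s\preceq4\beta_s^2U_s$. Now apply (11) and (12). ∎

### C. Success events

Every gain of Algorithm 1 is covered by Assumption II.1(b). On every sample path, therefore,

$$
\|z_t\|\le C\sum_{k=0}^{t-1}\rho^k\|w_{t-1-k}\|.\tag{20}
$$

Hence $\mathbb E\|z_t\|^4\le C$. Since also $\mathcal D_T\le C\sum_{t\le T}\|H_t\|_2\|z_t\|^2$, an event of probability $\delta$ contributes at most $C\sqrt\delta\sum_{t\le T}\|H_t\|_2$ to $\mathbb E\mathcal D_T$.

Let $\mathcal F_t=\sigma(x_1,\dots,x_t)$ and $Y_t=\min\{1,z_t^\top U_tz_t\}$. Define $\mathcal E=\mathcal E^{\rm ID}\cap\mathcal E^{\rm noise}\cap\mathcal E^{\rm conc}$, where $\mathcal E^{\rm ID}$ is the event of Lemma III.1 and

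$$
\begin{aligned}
\mathcal E^{\rm noise}&=\big\{\|w_{t-1}\|^2\le C\log(et/\delta)\ \text{ for all }t\ge1\big\},\\
\mathcal E^{\rm conc}&=\Big\{\sum_{s\le t}\mathbb E[Y_s\mid\mathcal F_{s-1}]\le2\sum_{s\le t}Y_s+2\log(3/\delta)\ \text{ for all }t\ge1\Big\}.
\end{aligned}
$$

**Lemma A.1.** We have $\mathbb P[\mathcal E]\ge1-\delta$. On $\mathcal E$, each of $\|z_t\|^2$, $\log\det V_{t+1}$, $\beta_t^2$, and $\sum_{s\le t}\iota_s$ is at most $C\log(et/\delta)$.

*Proof.* Gaussian tails and a union bound give $\mathbb P[\mathcal E^{\rm noise}]\ge1-\delta/3$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the process

$$
\exp\sum_{s\le t}\Big(\tfrac12\mathbb E[Y_s\mid\mathcal F_{s-1}]-Y_s\Big)
$$

is a supermartingale. Ville's inequality gives $\mathbb P[\mathcal E^{\rm conc}]\ge1-\delta/3$. The first three bounds follow from (20), (6), and (7).

The update rule ensures $V_s\preceq2V_{\tau(s)}$. Hence

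$$
\frac{\det V_{s+1}}{\det V_s}\ge1+\operatorname{tr}\big(\Phi_s(z_s)V_s^{-1}\Phi_s(z_s)^\top\big)\ge1+Y_s/2,
$$

and so $\sum_{s\le t}Y_s\le3\log\det V_{t+1}$.

Since $V_{\tau(s)}\succeq I$, we always have $\iota_s\le C$. There are at most $1+\log_2\det V_t$ confidence-set update times up to $t$, and these contribute at most $C\log(et/\delta)$ to $\sum_{s\le t}\iota_s$.

Whether $s$ is an update time is determined by $\mathcal F_{s-1}$. If it is not, then $K_s$ and $U_s$ are also determined by $\mathcal F_{s-1}$, while $x_s$ is conditionally Gaussian with identity covariance. By (F1),

$$
\mathbb E[Y_s\mid\mathcal F_{s-1}]\ge\tfrac1{12}\min\{1,\iota_s/2\}\ge c\iota_s.
$$

The event $\mathcal E^{\rm conc}$ now bounds the remaining terms. ∎

In both Theorem IV.1 and Theorem IV.2(a), the weights $g_t$ are nondecreasing and $\log(g_t/g_1)\le CL_t$, with $C$ independent of $\gamma$. On $\mathcal E$, there are therefore at most $CL_t$ epochs up to time $t$. Write $e_s=\|\hat K_s-K_s^\star\|_{H_s}^2$.

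**Lemma A.2.** On $\mathcal E$, suppose that $g_n\le h_n$ and $\mathsf G_n(\theta_\star,\hat\theta_n)\le h_n$ for all $n\le T$, where $h$ is nondecreasing. Then

$$
\sum_{s\le T}e_s\le CL_Th_T,\qquad\mathcal D_T\le CL_T^2h_T.
$$

*Proof.* Split $\{1,\dots,T\}$ by epochs. On a piece with last time $n$, the model equals $\hat\theta_n$, so the $e_s$ sum to at most $\mathsf G_n(\theta_\star,\hat\theta_n)\le h_T$. This proves the first bound. Then (11) and Lemma A.1 give

$$
\mathcal D_T\le C\max_{s\le T}\|x_s\|^2\sum_{s\le T}(e_s+g_s\iota_s)\le CL_T^2h_T.\qquad∎
$$

### D. Proof of Theorem IV.1

Fix a realization of Algorithm 1 in $\mathcal E$. The sequences $\hat\theta_t,\hat K_t,g_t,\iota_t$ are now deterministic. By (14) and Lemma A.2, it suffices to prove

$$
\mathsf G_t(\theta_\star,\hat\theta_t)\le Cf_t(\theta_\star)\qquad\text{for all }t.\tag{21}
$$

Run the learner from (16) in a separate experiment, and mark its variables with primes. All probabilities below refer to that experiment, and $\mathbb P_\star:=\mathbb P_{\theta_\star}$. Define

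$$
\mathcal A_t=\{\mathcal D'_t(\hat\theta_t)\le f_t(\hat\theta_t)\}.
$$

We will show that all these events hold with large probability under $\mathbb P_\star$. In other words, on the true system the competitor must also honor its guarantee for each of our models.

*1) The competitor's information is small.* By Lemma A.1 and (F2), with $h=L$ and $\varphi(h)=h^{-2}$, we have $\sum_s\iota_s/L_s^2\le C$. The power bound and Markov's inequality give an event $\mathcal W$, with $\mathbb P_\star[\mathcal W]\ge0.99$, on which $\sum_s\iota_s\|z'_s\|^2/L_s^2\le C\kappa$. On $\mathcal W$,

$$
\sum_{s\le t}\iota_s\|z'_s\|^2\le C\kappa L_t^2\qquad\text{for all }t.
$$

Fix $t$. Put $\Delta_s=\Theta_s(\hat\theta_t)-\Theta_s(\theta_\star)$, $v'_s=u'_s-\hat K_sx'_s$, and $X_t=\sum_{s<t}\|\Delta_sz'_s\|^2$. Since $\Delta_sz'_s=\Delta_s[I;\hat K_s]x'_s+\Delta_s^Bv'_s$, Theorem III.1 gives

$$
X_t\le CL_t\sum_{s<t}\big(\iota_s\|z'_s\|^2+\|v'_s\|_{H_s}^2/g_s\big).
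$$

Suppose that $\mathcal A_1,\dots,\mathcal A_{t-1}$ hold, and split $\{1,\dots,t-1\}$ by our epochs. On a piece with last time $n$, we have $g_s=g_n$, and (14) yields

$$
\sum_{s\text{ in the piece}}\|v'_s\|_{H_s}^2\le\bar c\,\mathcal D'_n(\hat\theta_n)\le\bar c\,g_n.
$$

There are at most $CL_t$ pieces. Consequently, for a constant $C_1$ that does not depend on $C_0$,

$$
X_t\le\Lambda_t:=C_1\kappa L_t^3\qquad\text{on }\mathcal W\cap\mathcal A_1\cap\dots\cap\mathcal A_{t-1}.\tag{22}
$$

*2) Change of measure.* On the $\sigma$-field generated by the seed and $x'_1,\dots,x'_t$, the likelihood ratio is

$$
Z=\frac{d\mathbb P_{\hat\theta_t}}{d\mathbb P_\star}=e^{\xi-X_t/2},\qquad\xi=\sum_{s<t}(w'_s)^\top\Delta_sz'_s,
$$

where $w'_s=x'_{s+1}-\Theta_s(\theta_\star)z'_s$. Successive conditioning gives $\mathbb E_\star e^{-\xi-X_t/2}=1$.

The event $\mathcal B_t=\mathcal A_t^c\cap\{X_t\le\Lambda_t\}$ belongs to this $\sigma$-field, and $\mathbb E_\star[Z^{-1}\mathbf 1_{\mathcal B_t}]\le e^{\Lambda_t}$. By the Cauchy–Schwarz inequality and (16),

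$$
\mathbb P_\star[\mathcal B_t]^2\le\mathbb E_\star[Z\mathbf 1_{\mathcal B_t}]\,\mathbb E_\star[Z^{-1}\mathbf 1_{\mathcal B_t}]\le\exp\big(-(C_0-C_1)\kappa L_t^3\big).
$$

Since $L_t\ge1+\log t$ and $\kappa\ge1$, a large $C_0$ gives $\sum_t\mathbb P_\star[\mathcal B_t]\le0.01$. By (22), if $\mathcal W$ holds and $t$ is the first time at which $\mathcal A_t$ fails, then $\mathcal B_t$ occurs. Hence $\mathbb P_\star[\bigcap_t\mathcal A_t]\ge0.98$.

*3) The two guarantees force the gains to be close.* Fix $t$, and let $\Omega=\mathcal A_t\cap\{\mathcal D'_t(\theta_\star)\le f_t(\theta_\star)\}$. For large $C_0$, step 2 and (16) give $\mathbb P_\star[\Omega]\ge0.97$.

Put $E_s=H_s^{1/2}(K_s^{\hat\theta_t}-K_s^\star)$. On $\Omega$, by (14),

$$
\sum_{s\le t}\|E_sx'_s\|^2\le2\bar c\big(\mathcal D'_t(\hat\theta_t)+\mathcal D'_t(\theta_\star)\big)\le6\bar cf_t(\theta_\star).
$$

Apply (F1) to $x'_s$, conditionally on the past. For each $s$, the event $\Omega\cap\{\|E_sx'_s\|^2\ge\|E_s\|_F^2/2\}$ has probability at least $1/12-0.03\ge1/20$. Taking expectations over $\Omega$ yields

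$$
\mathsf G_t(\theta_\star,\hat\theta_t)/40\le6\bar cf_t(\theta_\star).
$$

This is (21). ∎

### E. Proof of Theorem IV.2

Convexity allows us to change the threshold in (18). Note that $\mathsf I_t^f$ is nondecreasing in both $t$ and $f$, and that $\sqrt{\mathsf G_t}$ satisfies the triangle inequality.

**Lemma A.3.** Let $\eta>0$. Suppose that $\mathsf I_t^f\le\eta$ implies $\mathsf G_t\le f_t$, for all $t$ and all pairs in $\mathcal C$. Put $C_2=1+8\bar c^2$. Then, for every integer $N\ge1$,

$$
\mathsf I_t^{N^2f}(\theta,\theta')\le\eta N^2/C_2\quad\Longrightarrow\quad\mathsf G_t(\theta,\theta')\le N^2f_t.
$$

*Proof.* Let $\vartheta_j=\theta+j(\theta'-\theta)/N\in\mathcal C$. We show by induction on $j\le N$ that $\mathsf G_n(\theta,\vartheta_j)\le j^2f_n$ for all $n\le t$. This is clear for $j=0$.

Assume it for some $j<N$, and put $E_s=K_s^{\vartheta_j}-K_s^\theta$. The sequence $E_sE_s^\top/(4\bar c^2)$ is $N^2f$-affordable. Because the models are affine in the parameter,

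$$
\begin{aligned}
N^2\,\mathsf F_t(\vartheta_j,\vartheta_{j+1})&\le2\mathsf F_t(\theta,\theta')+8\bar c^2\,\mathsf B_t^{N^2f}(\theta,\theta'),\\
N^2\,\mathsf B_t^f(\vartheta_j,\vartheta_{j+1})&\le\mathsf B_t^{N^2f}(\theta,\theta').
\end{aligned}
$$

It follows that $\mathsf I_n^f(\vartheta_j,\vartheta_{j+1})\le\eta$, and hence $\mathsf G_n(\vartheta_j,\vartheta_{j+1})\le f_n$, for all $n\le t$. The triangle inequality completes the induction. ∎

*Proof of (a).* Work on $\mathcal E$, with $\gamma\ge1$. No constant below depends on $\gamma$. We have $\gamma L_t^3f_t\le g_t\le2\gamma L_t^3f_t$. By Lemma A.2, it suffices to prove $\mathsf G_t(\theta_\star,\hat\theta_t)\le g_t$ for all $t$. We use induction on $t$.

Suppose that the claim holds at all earlier times. Lemma A.2 gives $\sum_{s\le n}e_s\le CL_tg_n$ for all $n<t$. By (F2) with $\varphi(h)=1/h$,

$$
\sum_{s<t}e_s/g_s\le CL_t\big(1+\log(g_t/g_1)\big)\le CL_t^2.
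$$

Write $\Delta_s[I;K_s^\star]=\Delta_s[I;\hat K_s]+\Delta_s^B(K_s^\star-\hat K_s)$. Apply (13) for $s<t$, and bound the term $s=t$ by a constant using Assumption II.1(a). This gives

$$
\mathsf F_t(\theta_\star,\hat\theta_t)\le C+CL_t\sum_{s<t}(\iota_s+e_s/g_s)\le CL_t^3.
$$

Let $N=\lfloor(\gamma L_t^3)^{1/2}\rfloor$, so that $N^2\ge\gamma L_t^3/4$. Put $\varphi(h)=1/(h\log^2(eh/f_1))$. Then $L_s/g_s\le\varphi(f_s)/\gamma$. For any $N^2f$-affordable sequence, (13) and (F2) give

$$
\sum_{s\le t}\operatorname{tr}\big(\Delta_s^BS_s(\Delta_s^B)^\top\big)\le CL_t^2+\frac C\gamma\sum_{s\le t}\operatorname{tr}(H_sS_s)\varphi(f_s)\le CL_t^2+\frac{2CN^2}{\gamma}.
$$

Altogether, $\mathsf I_t^{N^2f}(\theta_\star,\hat\theta_t)\le CN^2/\gamma$. This is at most $N^2/C_2$ once $\gamma\ge\gamma_\star$. Lemma A.3 with $\eta=1$ yields $\mathsf G_t(\theta_\star,\hat\theta_t)\le N^2f_t\le g_t$. ∎

*Proof of (b).* Fix $t,\theta,\theta'$, and let $v_s=u_s-K_s^\theta x_s$ for the given learner. The matrices $\mathbb E_\theta[v_sv_s^\top]/(2\bar c^2\kappa)$ are $f$-affordable. The two laws of the seed and $x_1,\dots,x_t$ therefore satisfy

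$$
\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta'})=\frac12\sum_{s<t}\mathbb E_\theta\big\|\Delta_s[I;K_s^\theta]x_s+\Delta_s^Bv_s\big\|^2\le2\bar c^2\kappa\,\mathsf I_t^f(\theta,\theta').\tag{23}
$$

Suppose that $\mathsf I_t^f\le\eta:=1/(576\bar c^2\kappa)$. By Pinsker's inequality, the total variation distance between the laws is at most $1/24$.

Let $\nu=\mathbb P_\theta\wedge\mathbb P_{\theta'}$ and $E_s=H_s^{1/2}(K_s^{\theta'}-K_s^\theta)$. By (F1), $\nu[\|E_sx_s\|^2\ge\|E_s\|_F^2/2]\ge1/24$. Hence

$$
\frac{\mathsf G_t(\theta,\theta')}{48}\le\int\sum_{s\le t}\|E_sx_s\|^2\,d\nu\le2\bar c\big(\mathbb E_\theta\mathcal D_t(\theta)+\mathbb E_{\theta'}\mathcal D_t(\theta')\big)\le4\bar cf_t.
$$

Thus the curve $192\bar cf$ satisfies the hypothesis of Lemma A.3. With $N=\lceil\sqrt{C_2/\eta}\,\rceil$, the lemma shows that $192\bar cN^2f$ is feasible. Finally, $N^2\le C\kappa$. ∎

*Proof of (c).* If $f_t\ge t$, then $\mathsf G_t\le Ct\le Cf_t$ for every pair. Otherwise, $\sum_{s\le t}\mathbb E_\theta\|v_s\|^2\le Cf_t$, and stability of the optimal closed loop gives

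$$
\sum_{s\le t}\mathbb E_\theta\|x_s\|^2\le C(t+f_t)\le Ct.
$$

The divergence in (23) is then at most $C\mathsf F_t+Cf_t\|\Delta^B\|_F^2$. Since $f_t<t$ and $f_n/n$ is nonincreasing, the constant sequence $S_s=c(f_t/t)I$ is $f$-affordable. Hence the divergence is at most $C\mathsf I_t^f$. The rest of the proof of (b) applies with a constant $\eta$. ∎

### F. Proofs of the corollaries

*Corollary V.1.* By (5), the Cauchy–Schwarz inequality, and $\|\Delta_s\|_F\le C/\lambda$,

$$
\mathsf G_t\le C\min\Big\{t/\lambda^2,\ 1+\sum_{s\le t}\|\Delta_s\|_F^2\Big\}.
$$

The first bound proves (18) for $t\le\lambda^4$. For larger $t$, the sequence $S_s=t^{-1/2}I/d_u$ is affordable when the constant in $f$ is at least $\sup_s\|H_s\|_2$. Therefore $\mathsf I_t^f\ge ct^{-1/2}\sum_{s\le t}\|\Delta_s\|_F^2$, and the second bound proves (18). Theorem IV.2(a) now bounds $\mathcal D_T$.

By (20), the increments of $\mathcal M_T$ have $q$-th moment norm at most $Cq$ for $q\ge2$. Burkholder's inequality gives $(\mathbb E|\mathcal M_T|^q)^{1/q}\le Cq^2\sqrt T$. By Markov's inequality, $|\mathcal M_T|\le C\sqrt T\log^2(e/\delta)$ with probability at least $1-\delta$. The bound on $\mathcal R_T$ follows from (4). ∎

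*Corollary V.2.* After normalization,

$$
\Theta_t(\theta)=\frac{\sigma_t}{\sigma_{t+1}}[A\ B],\qquad P_t^\theta=\sigma_t^2P^\theta,\qquad H_t^\theta=\sigma_t^2H^\theta,\qquad K_t^\theta=K^\theta,
$$

and $\mathcal D_T$ is unchanged. The ratios $\sigma_t/\sigma_{t+1}$ are bounded above and below. The transition matrix from $s$ to $t$ is multiplied by $\sigma_s/\sigma_t$, so Assumption II.1 holds with $\sqrt\rho$ in place of $\rho$.

*1) Upper bound.* Consider the constant curve $f=C\Psi_T$. For each $t\le T$, take a minimizing set $\mathcal S$ in (19) and put $S_s=\mathbf 1_{s\in\mathcal S}I/d_u$. This sequence is affordable, so $\mathsf I_t^f\ge c|\mathcal S|\,\|\theta'-\theta\|^2$. Since also $\|\theta'-\theta\|\le1$, the condition $\mathsf I_t^f\le1$ implies

$$
\mathsf G_t\le\frac C{1+|\mathcal S|}\sum_{s\le t}\sigma_s^2\le C\Psi_T.
$$

Thus $f$ is feasible for a large enough constant, and Theorem IV.2(a) applies. Since $\sum_{t\le T}\sigma_t^2\le(T+1)\Psi_T$, the failure event adds at most $C\Psi_T$ to the expectation.

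*2) Lower bound.* We use the unidentifiable direction of [5], [21]. Choose an interior point $\Theta=[A\ B]$ of the ball with $A\ne0$. Let $P$, $K$, and $H$ be its Riccati quantities, and put $M=A+BK$. Then

$$
P=Q+K^\top RK+M^\top PM,\qquad RK+B^\top PM=0.
$$

If $M=0$, the second equation would force $K=0$ and hence $A=0$. So there is a matrix $D\in\mathbb R^{d_x\times d_u}$ with $D^\top PM\ne0$.

Let $\Theta_\alpha=\Theta+\alpha D[-K\ \ I]$. The stabilizing Riccati solution is smooth in $\alpha$ by the implicit function theorem. Differentiating the two equations at $\alpha=0$ gives $P'=M^\top P'M$, hence $P'=0$, and then $K'=-H^{-1}D^\top PM\ne0$. For the pair $(\Theta,\Theta_\alpha)$ and all small $\alpha$, we obtain

$$
\mathsf F_t=0,\qquad\mathsf G_t\ge c\alpha^2\sum_{s\le t}\sigma_s^2.
$$

Let $f$ be any feasible constant curve. Fix $t\le T$, and let $\mathcal S\subseteq\{1,\dots,t\}$ have maximal cardinality subject to $\sum_{s\in\mathcal S}\sigma_s^2\le f/\lambda_{\min}(R)$. Every affordable sequence has $\sum_s\operatorname{tr}S_s<|\mathcal S|+1$. Otherwise the $|\mathcal S|+1$ smallest levels would also satisfy this constraint.

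Hence $\mathsf I_t^f\le C\alpha^2(1+|\mathcal S|)$. Choosing $\alpha^2=c/(1+|\mathcal S|)$ and applying (18) gives $\sum_{s\le t}\sigma_s^2/(1+|\mathcal S|)\le Cf$. Thus $\Psi_T\le Cf$. Theorem IV.2(b), applied to constant curves, proves the lower bound.

*3) The oscillating profile.* Here $\sigma_{t+1}/\sigma_t\to1$, so the slow variation condition holds. Also $\sum_{s\le t}\sigma_s^2\asymp t$. Put $y=t^{-1/(a+2)}\ge t^{-1/2}$.

Let $\mathcal S$ consist of about $ty/4$ consecutive integers ending at the largest power of two not exceeding $t$. On this set $\sigma_s^2\le Cy^a$. The bracket in (19) is therefore at most $C(ty^{a+1}+1/y)\le Ct^{1/(a+2)}$.

Conversely, for $0<b\le1$, at most $C(tb+\log(et))$ integers $s\le t$ satisfy $|\sin(\pi\log_2s)|\le b$. Take $b=cy$ with $c$ small, and let $t$ be large. If $|\mathcal S|\ge ty$, at least half of $\mathcal S$ has $\sigma_s^2\ge(cy)^a$, so the first term in (19) is at least a constant times $ty^{a+1}$. If $|\mathcal S|<ty$, the second term is at least a constant times $1/y$. Both quantities equal $t^{1/(a+2)}$. ∎
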